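# On the critical Bayes error for unsupervised classification of i.i.d. sequences of fixed length

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequences of fixed length $n\ge2$ are drawn i.i.d. from one of at most $k$ unknown distributions on an arbitrary finite vocabulary. Suppose that the Bayes error is at most $k^{-\beta}$, with $\beta>2/(2n-1)$. It is shown that minimizing a concave information functional under the *true* distribution, over partitions into at most $k$ cells, recovers the classes with error polynomially small in $k$. The exponent is optimal: at Bayes error $O(k^{-2/(2n-1)})$, two almost entirely different classifications can generate exactly the same data.

## 1. Introduction

In unsupervised classification we are given objects that belong to latent classes, and we try to recover the classes without seeing any labels. The best we can hope for is to match the *Bayes error*, which a supervised classifier attains when it knows the distribution of every class. It is natural to ask when a small Bayes error is enough to make the labels unnecessary.

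Karakos et al. (2008) consider objects that are sequences of $n$ words, and they cluster the empirical distributions by minimizing sums of divergences. They prove that a weighted sum of strictly concave functionals is minimized only by splits that keep every class whole. This yields perfect classification in the limit $n\to\infty$, with the classes held fixed. In that limit a single sequence reveals the word distribution of its class.

In the following, we determine how far this conclusion extends when $n$ is fixed and the words are i.i.d. within each class. There are at most $k$ classes, and no restriction is placed on their priors or on the size of the vocabulary. The answer is governed by the critical Bayes error
$$k^{-2/(2n-1)},$$
which is $k^{-2/3}$ for pairs of words. If the Bayes error is smaller than this by a power of $k$, then global minimization of a concave functional under the true distribution recovers the classes (Theorem 2). The functional is the Kullback–Leibler criterion of Karakos et al. with an added entropy term. At a constant multiple of the critical value, every unsupervised method has error at least $1/2-o(1)$ on some model, even with unlimited data (Theorem 1).

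The closest earlier work concerns the exact identifiability of mixtures from grouped samples. Without further assumptions, $n\ge2k-1$ is sufficient and cannot be improved (Vandermeulen and Scott, 2019). Length 3 suffices for linearly independent classes (Allman et al., 2009), and length 2 for jointly irreducible ones (Vandermeulen and Scott, 2019). If every $r$ classes are linearly independent, the sharp condition is $2k-1\le(r-1)n$ (Vandermeulen and Saitenmacher, 2022). Wei and Nguyen (2020) give stability bounds around a fixed mixture. Theorem 2 asks for approximate recovery of the labels and needs no rank assumption. Its bound is uniform over models, including some with far more classes than words. We know of no earlier threshold in terms of the Bayes error.

Section 2 fixes notation, and Section 3 introduces the criterion. Section 4 constructs the example that limits all methods. Section 5 proves the matching positive result, together with a coarser bound that is uniform in $n$.

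The exponent comes from balancing two facts. If a sequence with one word deleted leaves $M$ plausible classes, a second classification can exist only when the Bayes error is at least about $M^{-2}$. On the other hand, a Bayes error $\varepsilon$ forces $M$ to be at most about $\max\{1,k\varepsilon^{n-1}\}$.

## 2. Mathematical preliminaries

Logarithms are natural unless a base is shown, and $n\ge2$ throughout. A *model* consists of a prior $\pi$ on $\{1,\dots,k\}$ and pmfs $W_1,\dots,W_k$ on a finite vocabulary $\mathcal X$. Zero priors are allowed. The label $Y$ has pmf $\pi$. Given $Y=y$, the words of $\boldsymbol X=(X_1,\dots,X_n)$ are i.i.d. with pmf $W_y$. For a string $s$ of any length, write
$$p_y(s)=\pi_y\prod_iW_y(s_i),\qquad p(s)=\sum_yp_y(s).$$
We also use $p$ for the model itself and for the law of $\boldsymbol X$. The Bayes error from $t$ words is
$$\varepsilon_t=\sum_{s\in\mathcal X^t}\Big(p(s)-\max_yp_y(s)\Big),$$
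and $\varepsilon=\varepsilon_n$. The *ambiguity* after $t$ words is the reciprocal of the posterior probability of the true label:
$$K_t=\frac{p(X_1\cdots X_t)}{p_Y(X_1\cdots X_t)},\qquad 0\le t\le n.$$
Note that $E K_t\le k$.

A *classifier* is a map $g:\mathcal X^n\to\{1,\dots,k\}$ that depends only on the empirical distribution of its argument. Its error is
$$\operatorname{err}(g)=\min_\sigma\Pr[Y\ne\sigma(g(\boldsymbol X))],$$
where $\sigma$ ranges over one-to-one relabelings. The same formula defines the error of an arbitrary map on $\mathcal X^n$.

For two pmfs, let $d(p,\tilde p)=\sum_x\big(\sqrt{p(x)}-\sqrt{\tilde p(x)}\big)^2$. We use two standard properties:
$$d(p,\tilde p)\le D(p\,\|\,\tilde p),\qquad p(E)\le2\tilde p(E)+2d(p,\tilde p)\quad\text{for every event }E.\tag{1}$$
We also use Fano's inequality $H(Y|\boldsymbol X)\le h(\varepsilon)+\varepsilon\log k$, where $h$ is the binary entropy (Cover and Thomas, 1991).

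## 3. Classification via description-length minimization

Karakos et al. (2008) score a partition of a corpus by the total divergence of the empirical distributions from the centroids of their cells. Take the Kullback–Leibler divergence and let the corpus grow. Up to a term that does not depend on the partition, the score per sequence tends to $H(X_1|g(\boldsymbol X))$.

This criterion does not give perfect classification at any finite $n$, even when $\varepsilon=0$. Let class 1 be uniform on the words $\{0,1\}$, and let class 2, with prior $\rho$, use only the word 2. When $\rho=0$, the question "does the sequence contain a 1?" scores strictly better than any classifier that is constant on class 1. By continuity, every two-valued minimizer cuts class 1 when $\rho>0$ is small. We therefore also charge for describing the cell.

**Definition 1.** The *description length* of a classifier $g$ is
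$$L(g)=nH\big(X_1|g(\boldsymbol X)\big)+H\big(g(\boldsymbol X)\big).$$

This is the classification log-likelihood of Symons (1981) and Celeux and Govaert (1992), and it is the length of a two-part code (cf. Barron and Cover, 1991). It is a sum, over the cells, of a concave functional of the law of $\boldsymbol X$ restricted to the cell. It does not involve the labels.

There are finitely many classifiers, and $L$ is continuous in the law of $\boldsymbol X$. Hence, for a fixed model, almost surely every minimizer of the empirical version of $L$ is a true minimizer once the corpus is large enough. We work with the true distribution from now on.

A minimizer of $L$ supplies a second model that explains the data almost as well as the first.

**Definition 2.** Let $p,\tilde p$ be models with at most $k$ classes, and let $f,g$ be classifiers. The pairs $(p,f)$ and $(\tilde p,g)$ are *$\delta$-matched* if
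$$\sum_x\big(p(x)-p_{f(x)}(x)\big)\le\delta,\qquad\sum_x\big(\tilde p(x)-\tilde p_{g(x)}(x)\big)\le\delta,\qquad d(p,\tilde p)\le\delta,$$
where all three sums run over $\mathcal X^n$.

This relation is symmetric, and it implies that both models have Bayes error at most $\delta$.

**Lemma 1.** *Let $f$ be a Bayes classifier for $p$, let $g$ minimize $L$, and let $\delta\ge H(Y|\boldsymbol X)$. Then $(p,f)$ and $(\tilde p,g)$ are $\delta$-matched for some model $\tilde p$.*

**Proof.** Let $\tilde\pi$ be the pmf of $g(\boldsymbol X)$, and let $\tilde W_z$ be the pmf of $X_1$ given $g(\boldsymbol X)=z$. Since $g$ is symmetric, $L(g)=-E\log\tilde p_{g(\boldsymbol X)}(\boldsymbol X)$. Since cross-entropy is at least entropy,
$$L(g)\le L(f)\le-E\log p_{f(\boldsymbol X)}(\boldsymbol X)\le H(\boldsymbol X)+H(Y|\boldsymbol X).$$
Now $L(g)-H(\boldsymbol X)$ is the divergence of the pmf $p(x)\mathbf 1[g(x)=z]$ from the pmf $\tilde p_z(x)$. By (1),
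$$2-2\sum_x\sqrt{p(x)\tilde p_{g(x)}(x)}=\sum_x\Big(\sqrt{p(x)}-\sqrt{\tilde p_{g(x)}(x)}\Big)^2+\sum_x\big(\tilde p(x)-\tilde p_{g(x)}(x)\big)\le\delta.$$
This gives the second and third conditions of Definition 2. The first is $\varepsilon\le H(Y|\boldsymbol X)$, which follows from $1-u\le-\log u$. ■

## 4. Two classifications of the same corpus

**Theorem 1.** *For every $n\ge2$ there is a constant $C_n$ with the following property. For all sufficiently large $k$, there are two models with at most $k$ classes, on a common vocabulary, such that:*

1. *$\boldsymbol X$ has exactly the same law under both;*
2. *both have Bayes error at most $C_nk^{-2/(2n-1)}$;*
3. *for every map $g$ on $\mathcal X^n$, the errors of $g$ under the two models add up to at least $1-C_nk^{-2/(2n-1)}$.*

An unlabeled corpus of any size has the same law under the two models. Hence every unsupervised procedure, randomized or not, has expected error at least $1/2-o(1)$ under one of them.

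**Remark 1.** The example rests on the fact that a square matrix has a right kernel exactly when it has a left kernel. For $n=2$, its two sets of classes come from the two families of maximal cliques in Hua's geometry of matrices (see Wan, 1996). Finite-field geometry was used by Kaced and Romashchenko (2012) to show that conditional information inequalities can fail to be robust. Step 2 below uses signed mixtures of i.i.d. laws, an idea familiar from finite exchangeability (cf. Janson et al., 2016).

**Proof.** Implied constants depend only on $n$. Let $q\ge n$ be a prime. A word is a pair $(t,A)$, where $t\in\mathbb F_q$ and $A$ is a $2\times2$ matrix over $\mathbb F_q$.

A *main class* is a pair $(v,w)$. Here $v$ is one of $q+1$ fixed representatives of the lines through the origin in $\mathbb F_q^2$, and $w$ is a vector of two polynomials of degree at most $n-2$. There are $(q+1)q^{2n-2}$ main classes, and we give them equal priors. The class $(v,w)$ is uniform on
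$$\{(t,A):Av=w(t)\}\ \text{ in the first model},\qquad\{(t,A):A^{\mathsf T}v=w(t)\}\ \text{ in the second}.$$
Let $P_1,P_2$ be the resulting laws of $\boldsymbol X=((t_i,A_i))_{i\le n}$. Under both, the $t_i$ are i.i.d. uniform. Let $G$ be the event that they take at least $n-1$ distinct values. Then $\Pr(G^c)=O(q^{-2})$.

*Step 1: the two laws agree on $G$.* Fix $t_1,\dots,t_n$ with at least $n-1$ distinct values. Evaluation at these points maps the polynomials of degree at most $n-2$ bijectively onto a hyperplane $\{u\in\mathbb F_q^n:\sum_i\lambda_iu_i=0\}$. Put $S=\sum_i\lambda_iA_i$.

For a given $v$, there is a $w$ with $A_iv=w(t_i)$ for all $i$ if and only if $Sv=0$. In that case $w$ is unique. Therefore
$$P_1(A_1,\dots,A_n\,|\,t_1,\dots,t_n)=\frac{\#\{v:Sv=0\}}{(q+1)\,q^{2n-2}\,q^{2n}}.$$
The numerator depends only on the rank of $S$. The formula for $P_2$ has $S^{\mathsf T}$ in place of $S$, so $P_1=P_2$ on $G$.

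On $G$, the class is determined by $\boldsymbol X$ unless $S=0$. In the first model, given the class and the $t_i$, the matrix $S$ is uniform on the $q^2$ matrices with $Sv=0$. The same holds for $S^{\mathsf T}$ in the second model. Hence both Bayes errors are $O(q^{-2})$.

*Step 2: the laws can be made equal on $G^c$.* We claim that the restriction of $P_1$ to $G^c$ is a signed combination of $O(q^{2n-1})$ i.i.d. laws, with absolute coefficients adding up to $O(q^{-2})$. For $n=2$, the event $G^c$ is empty.

For a partition $\mathcal P$ of $\{1,\dots,n\}$, let $E_{\mathcal P}$ be the event that $t_i$ is constant on each block. Möbius inversion on the lattice of partitions gives
$$\mathbf 1_{G^c}=\sum_{\mathcal P}c_{\mathcal P}\mathbf 1_{E_{\mathcal P}}.$$
The sum is over partitions with at most $n-2$ blocks, and the coefficients do not depend on $q$.

Fix such a partition, with $b$ blocks, of which $j$ are not singletons. Then $j\le n-b$, and $\Pr(E_{\mathcal P})=q^{b-n}\le q^{-2}$. Given $E_{\mathcal P}$, the sequence is generated by drawing $v$, $w$, one uniform value of $t$ per block, and then the matrices.

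The vector $w$ is evaluated at no more than $b$ distinct points, where its values are independent and uniform. So the law is unchanged if $w$ is drawn uniformly among vectors of degree at most $b-1$. Given $v$, this $w$, and the values of $t$ on the $j$ non-singleton blocks, the $n$ words are independent. Thus $P_1(\cdot\,|E_{\mathcal P})$ is an average of
$$(q+1)q^{2b+j}\le(q+1)q^{2n-2}$$
product laws $V_1\otimes\dots\otimes V_n$.

The restriction of $P_1$ to $G^c$ is invariant under permutations of the words. We may therefore replace each product law by its average over permutations. By the polarization identity, that average is
$$\frac1{n!}\sum_{\emptyset\ne I\subseteq\{1,\dots,n\}}(-1)^{n-|I|}\,|I|^n\Big(\frac1{|I|}\sum_{i\in I}V_i\Big)^{\otimes n}.$$
This proves the claim, and the same argument applies to $P_2$.

By Step 1, it follows that $P_1+R_1=P_2+R_2$, where each $R_i$ is a nonnegative combination of $O(q^{2n-1})$ i.i.d. laws. The measures $R_1,R_2$ have the same total mass $r=O(q^{-2})$. Our final models are $(P_i+R_i)/(1+r)$, with the components of $R_i$ as *auxiliary classes*. They give $\boldsymbol X$ the same law. Each has $O(q^{2n-1})$ classes and Bayes error $O(q^{-2})$.

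*Step 3: the labels disagree.* Couple the two labels $Y^{(1)},Y^{(2)}$ so that they are conditionally independent given $\boldsymbol X$. Draw a word $(t,A)$ from a main class $(v,w)$ of the first model, and fix a vector $u$ linearly independent of $v$. Given $t$, the vector $Au$ is uniform.

For this word to belong to a given main class $(v',w')$ of the second model, we need $v'^{\mathsf T}Au=w'(t)^{\mathsf T}u$. This has probability $1/q$. Consequently, for every relabeling $\sigma$,
$$\Pr[Y^{(2)}=\sigma(Y^{(1)})]\le2r+q^{-n}=O(q^{-2}).$$
By the union bound, the two errors of any $g$ add up to at least $1-O(q^{-2})$.

Finally, Bertrand's postulate provides a prime $q$ of order $k^{1/(2n-1)}$ for which both models have at most $k$ classes. ■

## 5. Theoretical justification of the criterion

We now show that the example of Section 4 is the worst possible, as far as the exponent is concerned.

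**Theorem 2.** *Fix $n\ge2$ and $\beta>2/(2n-1)$. There are constants $C,c>0$, depending only on $n$ and $\beta$, with the following property. In every model with at most $k$ classes and Bayes error at most $k^{-\beta}$, every classifier $g$ that minimizes $L$ satisfies*
$$\operatorname{err}(g)\le Ck^{-c}.$$

More informally, below the critical Bayes error, classes that can be recognized with labels can also be found without them. The next bound has a weaker exponent, but it applies when $n$ grows.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $n\ge2$ and every model with at most $k$ classes, every classifier $g$ that minimizes $L$ satisfies*
$$\operatorname{err}(g)\le Cn\,k^{2/(n+1)}\,H(Y|\boldsymbol X)^{(n-1)/(n+1)}.$$

**Remark 2.** In particular, $\varepsilon=0$ gives perfect classification for every $n\ge2$. If $k$ is at most exponential in $n$, the factor $k^{2/(n+1)}$ is bounded.

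**Remark 3.** Theorem 2 applies where the rank conditions of Section 1 fail. Index the classes by the polynomials $w$ over $\mathbb F_q$ of degree at most $n-2$. Let class $w$ emit $(t,w(t))$ with $t$ uniform. Then $k=q^{n-1}$ and $\varepsilon=O(k^{-2/(n-1)})$, although the vocabulary has only $q^2$ words.

**Remark 4.** The theorems concern a global minimizer of $L$. We make no claim about greedy tree growing or running time. We also do not determine the best $c$, or the behavior within a factor $k^{o(1)}$ below the critical value.

We prove Theorem 2 through five lemmas. The first three bound the ambiguity in a single model, and the last two compare matched models. Lemma 2 is a tail version of the familiar convexity of $t\mapsto H(Y|X_1,\dots,X_t)$.

**Lemma 2.** *For $1\le t\le n-1$ and $u,v,w>0$,*
$$\Pr\big[K_t>\sqrt{uvw}\,\big]^2\le\Pr[K_{t-1}>u]+\Pr[K_{t+1}>v]+1/w.$$

**Proof.** Draw a string $S$ of $t-1$ words and two further words $A,B$, all from $W_Y$. Write $K(s)=p(s)/p_Y(s)$. Given $(Y,S)$, the variables $K(SA)$ and $K(SB)$ are i.i.d. By Jensen's inequality, the probability that both exceed $\sqrt{uvw}$ is at least the left-hand side.

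Since $p_Y(SA)p_Y(SB)=p_Y(S)p_Y(SAB)$, we have
$$K(SA)K(SB)=K(S)K(SAB)\,R,\qquad R=\frac{p(SA)p(SB)}{p(S)p(SAB)}.$$
The string $SAB$ has pmf $p$, so $ER\le1$. The union bound and Markov's inequality finish the proof. ■

The next lemma says that a small Bayes error forces the ambiguity to fall sharply at the previous word as well.

**Lemma 3.** *For $u,w>0$ and $v\ge2$,*
$$\Pr[K_{n-1}>vw]\le\frac4w+8n\sqrt{\frac{5\varepsilon u}{v}}+16n\Pr[K_{n-2}>u].$$

**Proof.** For $\omega\in\mathcal X^{n-1}$, sort the labels with $p_y(\omega)>0$ into bins according to $\lfloor\log_2p_y(\omega)\rfloor$. Let $N(y,\omega)$ be the size of the bin of $y$, and put $\theta=\Pr[N(Y,X_1\cdots X_{n-1})\ge v]$.

Consider the labels with $p_y(\omega)<p(\omega)/(vw)$ that lie in bins of size less than $v$. Summing a geometric series over the bins shows that their total mass is at most $4p(\omega)/w$. Hence
$$\Pr[K_{n-1}>vw]\le4/w+\theta.\tag{2}$$

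To bound $\theta$, fix a total order $\prec$ on the labels such that $y'\prec y$ implies $\pi_{y'}\le\pi_y$. Consider the triples $(y,y',\omega)$ in which $y'\prec y$ and both labels lie in the same bin, of size at least $v$. Give such a triple the weight $p_y(\omega)/N(y,\omega)$.

A bin of size $N\ge2$ contains $N(N-1)/2$ such pairs, and its masses differ by a factor of at most 2. The triples in a bin therefore weigh at least one eighth of its mass. So their total weight is at least $\theta/8$.

Every such triple satisfies
$$\prod_{i=1}^{n-1}\frac{W_{y'}(\omega_i)}{W_y(\omega_i)}=\frac{p_{y'}(\omega)}{p_y(\omega)}\cdot\frac{\pi_y}{\pi_{y'}}\ge\frac12,$$
so at least one factor is at least $1/2$. Write $\omega=sa$, where $a$ is the last word. Keep only the triples with $W_{y'}(a)\ge W_y(a)/2$. By symmetry among the positions, their weight is at least $\theta/(8n)$.

Next discard the triples with $p_{y'}(s)<p(s)/u$. Since $p_y(\omega)\le2p_{y'}(\omega)$, these weigh at most $2\Pr[K_{n-2}>u]$. The remaining triples have total weight
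$$\mu\ge\theta/(8n)-2\Pr[K_{n-2}>u].\tag{3}$$

Let $\chi(y,y',sa)=1/N(y,sa)$ for a remaining triple, and let $\chi=0$ otherwise. Then $\chi\le1/v$ and $\sum_{y'}\chi(y,y',sa)\le1$. For each $s$, at most $u$ labels $y'$ occur in remaining triples. The Cauchy–Schwarz inequality gives
$$\mu^2=\Big(\sum_{y,s,y'}p_y(s)\sum_aW_y(a)\chi(y,y',sa)\Big)^2\le u\sum_{y,s,a,b}p_y(sab)\sum_{y'}\chi(y,y',sa)\chi(y,y',sb).$$
The last inner sum is at most $1/v$. If it is nonzero, then some $y'\ne y$ satisfies
$$\frac{p_{y'}(sab)}{p_y(sab)}=\frac{p_{y'}(sa)}{p_y(sa)}\cdot\frac{W_{y'}(b)}{W_y(b)}\ge\frac14.$$

The probability that some $y'\ne Y$ has $p_{y'}(\boldsymbol X)\ge p_Y(\boldsymbol X)/4$ is at most $5\varepsilon$. Indeed, the cases in which $Y$ is not the Bayes decision contribute at most $\varepsilon$. In the other cases $p_Y\le4(p-p_Y)$, and these contribute at most $4\varepsilon$. Thus $\mu^2\le5\varepsilon u/v$. Combining this with (2) and (3) proves the lemma. ■

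**Lemma 4.** *Fix $n\ge2$, $\beta>0$ and $m>\max\{0,1-(n-1)\beta\}$. There are $C,c>0$ such that*
$$\Pr[K_{n-1}>k^m]\le Ck^{-c}$$
*for every $k$ and every model with at most $k$ classes and $\varepsilon\le k^{-\beta}$.*

**Proof.** Let $m_t$ be the infimum of the exponents $m\ge0$ for which such a uniform bound holds with $K_t$ in place of $K_{n-1}$. Since $EK_t\le k$, we have $m_t\le1$. Let $\gamma>0$.

Apply Lemma 2 with $u=k^{m_{t-1}+\gamma}$, $v=k^{m_{t+1}+\gamma}$ and $w=k^\gamma$. Letting $\gamma\downarrow0$ gives
$$2m_t\le m_{t-1}+m_{t+1}.$$
Apply Lemma 3 with $u=k^{m_{n-2}+\gamma}$, $v=2k^{\max\{0,\,m_{n-2}-\beta\}+2\gamma}$ and $w=k^\gamma$. Letting $\gamma\downarrow0$ gives
$$m_{n-1}\le\max\{0,\,m_{n-2}-\beta\}.$$
If $m_{n-1}>0$, then $m_{n-2}-m_{n-1}\ge\beta$. By convexity, $m_{t-1}-m_t\ge\beta$ for all $1\le t\le n-1$. Hence $m_{n-1}\le1-(n-1)\beta$. ■

Now let $(p,f)$ and $(\tilde p,g)$ be $\delta$-matched. Quantities that belong to the second model carry a tilde. Under $p$, let $\eta$ be the probability that $g(\boldsymbol X)$ changes when one word is replaced by a fresh draw from $W_Y$. Define $\tilde\eta$ in the same way for $f$ under $\tilde p$.

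**Lemma 5.** *Under $p$, $\operatorname{err}(g)\le n\eta+2n\tilde\eta+5\delta$.*

**Proof.** Let $\boldsymbol X'$ be a conditionally independent copy of $\boldsymbol X$ given $Y$. Replacing the words one at a time shows that $\Pr[g(\boldsymbol X)\ne g(\boldsymbol X')]\le n\eta$. Let $\varphi(y)$ be the most likely value of $g(\boldsymbol X)$ given $Y=y$. Then
$$\Pr[g(\boldsymbol X)\ne\varphi(Y)]\le n\eta.$$
In the same way, there is a map $\psi$ such that $f(\boldsymbol X)\ne\psi(\tilde Y)$ has probability at most $n\tilde\eta$ under $\tilde p$. So $\tilde p[f\ne\psi\circ g]\le n\tilde\eta+\delta$. By (1) and Definition 2, under $p$,
$$\Pr[Y\ne\psi(g(\boldsymbol X))]\le\delta+2(n\tilde\eta+\delta)+2\delta.$$
The pairs $(y,z)$ with $z=\varphi(y)$ and $y=\psi(z)$ form a one-to-one correspondence. Extending it to a relabeling proves the lemma. ■

**Lemma 6.** *Let $\delta\le1$ and $M\ge1$, and let $\tau$ be the probability under $\tilde p$ that $\tilde K_{n-1}>M$. Then $\eta\le C(M\sqrt\delta+\tau)$ for an absolute constant $C$.*

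**Proof.** All implied constants are absolute. Call a pair $(y,x)$ with $p_y(x)>0$ *regular* if
$$\frac12\le\frac{\tilde p_{g(x)}(x)}{p_y(x)}\le2\qquad\text{and}\qquad\frac{\tilde p_z(x)}{p_y(x)}<\frac1{16}\quad\text{for all }z\ne g(x).$$
Regularity follows from the three conditions
$$p_y(x)\ge0.99\,p(x),\qquad\tilde p_{g(x)}(x)\ge0.99\,\tilde p(x),\qquad\tfrac23\le\tilde p(x)/p(x)\le\tfrac32.$$
By Definition 2, Markov's inequality and (1), each of them fails for $(Y,\boldsymbol X)$ with probability $O(\delta)$ under $p$. Hence
$$\Pr[(Y,\boldsymbol X)\text{ is not regular}]=O(\delta).\tag{4}$$

For $\omega\in\mathcal X^{n-1}$, let $\Lambda(\omega)$ be the set of labels $z$ with $\tilde p_z(\omega)\ge\tilde p(\omega)/M>0$. It has at most $M$ elements. The event $g(\boldsymbol X)\notin\Lambda(X_1\cdots X_{n-1})$ has probability at most $\tau+\delta$ under $\tilde p$. By (1), it has probability $O(\tau+\delta)$ under $p$.

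Under $p$, draw a string $S$ of $n-2$ words and further words $A,A',B,B'$, all independently from $W_Y$. Put
$$\gamma_z(a)=\sqrt{\frac{\tilde p_z(S)}{p_Y(S)}}\;\frac{\tilde W_z(a)}{W_Y(a)},\qquad\text{so that}\qquad\frac{\tilde p_z(Sab)}{p_Y(Sab)}=\gamma_z(a)\gamma_z(b).$$
The *label* of an ordered pair $(a,b)$ is $z=g(Sab)$. Call the pair *listed* if $(Y,Sab)$ is regular and $z\in\Lambda(Sa)\cap\Lambda(Sb)$. A listed pair is *light* if $\gamma_z(a)<1/4$, and *heavy* otherwise. By the above and the symmetry of $g$, the pair $(A,B)$ is listed except with probability $O(\tau+\delta)$.

*Light pairs are rare.* Let $\ell$ be the probability that $(A,B)$ is light. Given $(Y,S,A)$, a light pair has one of at most $M$ labels. By the Cauchy–Schwarz inequality, with probability at least $\ell^2/M$, both $(A,B)$ and $(A,B')$ are light with the same label $z$.

On this event, regularity gives $\gamma_z(B)>2$ and $\gamma_z(B')>2$. Their product exceeds 4, so $(Y,SBB')$ is not regular. By (4), $\ell=O(\sqrt{M\delta})$.

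*Heavy pairs rarely disagree.* Let $\zeta$ be the probability that $(A,B)$ and $(A,B')$ are heavy and have different labels. Given $(Y,S,B,B')$, these two labels lie in $\Lambda(SB)\times\Lambda(SB')$, a set with at most $M^2$ elements. By the Cauchy–Schwarz inequality, with probability at least $\zeta^2/M^2$, the event occurs both for $A$ and for $A'$, with the same labels $z\ne z'$.

In that case
$$\gamma_z(A)\gamma_z(A')\ge\tfrac1{16}\qquad\text{and}\qquad\gamma_{z'}(A)\gamma_{z'}(A')\ge\tfrac1{16}.$$
At least one of $z,z'$ differs from $g(SAA')$, so $(Y,SAA')$ is not regular. By (4), $\zeta=O(M\sqrt\delta)$.

Finally,
$$\eta=\Pr[g(SAB)\ne g(SAB')]\le\zeta+2\ell+O(\tau+\delta),$$
which proves the lemma. ■

**Proof of Theorem 2.** Choose $\beta'$ with $2/(2n-1)<\beta'<\beta$. By adjusting $C$, we may assume that $k$ is large. Fano's inequality then gives $H(Y|\boldsymbol X)\le\delta$, where $\delta=k^{-\beta'}$. Lemma 1 provides $\delta$-matched pairs $(p,f)$ and $(\tilde p,g)$.

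The inequality $\beta'>2/(2n-1)$ is equivalent to $1-(n-1)\beta'<\beta'/2$. We can therefore choose $m$ with
$$\max\{0,\,1-(n-1)\beta'\}<m<\beta'/2,$$
and we put $M=k^m$. Both models have at most $k$ classes and Bayes error at most $k^{-\beta'}$. By Lemma 4, in each of them the ambiguity after $n-1$ words exceeds $M$ with probability polynomially small in $k$.

The quantity $M\sqrt\delta=k^{m-\beta'/2}$ is also polynomially small. Applying Lemma 6 in both directions shows that $\eta$ and $\tilde\eta$ are polynomially small, with constants depending only on $n$ and $\beta$. Lemma 5 completes the proof. ■

**Proof of Theorem 3.** Let $H(Y|\boldsymbol X)\le\delta\le k$, with $\delta>0$, and take the matched pairs of Lemma 1. We first show that every model with at most $k$ classes and $\varepsilon\le\delta$ satisfies
$$\varepsilon_{n-1}\le3\Delta,\qquad\text{where }\Delta=k^{2/(n+1)}\delta^{(n-1)/(n+1)}\ge\delta.\tag{5}$$

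Let $y^*=y^*(\omega)$ be the Bayes decision from $\omega\in\mathcal X^{n-1}$, so that $\varepsilon_{n-1}=\sum_\omega\sum_{y\ne y^*}p_y(\omega)$. Put $\kappa(y,y')=\sum_a\min\{W_y(a),W_{y'}(a)\}$. Any nonnegative numbers $t_y$ satisfy
$$\sum_yt_y-\max_yt_y\ge\sum_{y\ne y^*}\min\{t_y,t_{y^*}\}.$$
Take $t_y=p_y(\omega a)$, and sum over $a$ and $\omega$. Since $p_y(\omega)\le p_{y^*}(\omega)$, we obtain
$$\delta\ge\sum_\omega\sum_{y\ne y^*}p_y(\omega)\,\kappa(y,y^*).$$
For any $s>0$, the terms with $\kappa(y,y^*)\ge s$ thus contribute at most $\delta/s$ to $\varepsilon_{n-1}$.

For the other terms, use $p_y(\omega)\le\sqrt{p_y(\omega)p_{y^*}(\omega)}$ and $\sum_a\sqrt{W_y(a)W_{y'}(a)}\le\sqrt{2\kappa(y,y')}$. They contribute at most
$$\sum_{y,y'}\sqrt{\pi_y\pi_{y'}}\,(2s)^{(n-1)/2}\le k(2s)^{(n-1)/2}.$$
The choice $2s=(\delta/k)^{2/(n+1)}$ gives (5).

Under $\tilde p$, the value $g(\boldsymbol X)$ therefore agrees with a fixed function of the first $n-1$ words, except with probability $\delta+3\Delta$. By (1), the same holds under $p$, except with probability $O(\Delta)$. Replacing the last word does not affect that function, so $\eta=O(\Delta)$. Symmetrically, $\tilde\eta=O(\Delta)$.

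Lemma 5 now gives $\operatorname{err}(g)=O(n\Delta)$, with an absolute constant. Letting $\delta\downarrow H(Y|\boldsymbol X)$ completes the proof. ■
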